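# Pointwise convergence and divergence of the viscosity gradient projection algorithm in linear optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okeke, Izuchukwu and Mewomo proved that a viscosity gradient projection algorithm converges in $L_2$ for linear control problems with box constraints and a smooth convex terminal cost. We ask whether the computed controls also converge at almost every time, when the fixed point mapping is the identity and the contraction is a homothety towards a fixed anchor. For continuous coefficients, this holds for all problems and all admissible parameters if and only if the state dimension is at most two. Divergence almost everywhere can occur in dimension three whenever the viscosity parameters are $o(1/n)$, and in dimension eight for each admissible choice of parameters. With $C^\infty$ coefficients, the divergence set can have nearly full measure. With analytic coefficients and anchor, it has Hausdorff dimension zero in every state dimension, although it can be residual. The construction in dimension eight also applies to Tikhonov regularization.

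**Keywords** Gradient projection · Viscosity approximation · Optimal control · Almost everywhere convergence · Tikhonov regularization

**Mathematics Subject Classification** 47J25 · 49M05 · 65K10 · 40A30

## 1 Introduction

Throughout, $H=L_2([0,1],\mathbb R^m)$, and $V\subset H$ is the set of controls with values in a nondegenerate compact box. We consider the problem
$$\min_{u\in V}\ g(u):=\Phi(x(1)),\qquad \dot x=D(t)x+B(t)u,\quad x(0)=x_0\in\mathbb R^d. \tag{1.1}$$
The matrices $D,B$ are continuous, and $\Phi$ is convex with Lipschitz gradient. The solution set $\Upsilon$ is nonempty by weak compactness. By variation of constants, $x(1)$ equals a constant plus $\int_0^1M(t)u(t)\,dt$, where $M$ is continuous, and is analytic if $D$ and $B$ are. Thus
$$\nabla g(u)(t)=M(t)^T\nabla\Phi(x(1)).$$
Let $L>0$ be a Lipschitz constant of $\nabla g$.

Building on Halpern [5], Moudafi [9], Xu [13] and Cai and Shehu [3], Okeke, Izuchukwu and Mewomo [11] combined gradient projection with a contraction $f$ and a demicontractive mapping $T$. They applied the method to (1.1) in [11, Section 4.2]. For $T=I$ and $f\equiv v\in V$, it reads
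$$w_n=(1-\alpha_n)u_n+\alpha_nv,\qquad u_{n+1}=P_V(w_n-\lambda_n\nabla g(w_n)),\qquad u_1\in V. \tag{1.2}$$
This also covers $f(u)=\varrho u+(1-\varrho)v$ with $0\le\varrho<1$, on replacing $\alpha_n$ by $(1-\varrho)\alpha_n$.

**Definition 1.1** The parameters are *admissible* if

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\inf\lambda_n>0$ and $\bar\lambda:=\sup\lambda_n<2/L$.

**Theorem 1.2** ([11, Theorem 3.1]) *For admissible parameters, the sequence (1.2) converges in $H$ to $z=P_\Upsilon v$.*

We fix representatives of $u_1$ and $v$ with values in the box. Since $P_V$ acts pointwise, (1.2) then defines $u_n(t)$ for every $t$.

**Remark 1.3** Theorem 1.2 gives almost everywhere convergence only along a subsequence. It does not say that the control computed for a given time settles down. Related work gives norm estimates under structural assumptions, for gradient projection [12] and for Tikhonov regularization [4], or pointwise convergence of subsequences [10]. We know of no earlier work deciding almost everywhere convergence of the whole sequence (1.2).

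We show how far Theorem 1.2 can be strengthened in this direction.

- If $d\le2$, convergence holds almost everywhere (Theorem 3.1).
- If $D,B,v$ are analytic, it holds outside a set of Hausdorff dimension zero, for every $d$ (Theorem 3.2).
- Neither statement extends to $d=3$ with $C^\infty$ coefficients. In dimension eight, no choice of admissible parameter sequences prevents divergence (Theorem 3.3).

Three earlier ideas guide the counterexamples. Menshov's divergent orthogonal series [7] show that small increments in $L_2$ can conceal large pointwise oscillations. Hundal's example [6] moves an orbit far through steps whose squares have a small sum. Bolte and Pauwels [2] produce pathological optimization paths from nested convex sets. The difficulty here is that all gradients lie in one space of fixed finite dimension, while the oscillations must recur at almost every time.

## 2 Preliminaries

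We write $P$ for the projection of $\mathbb R$ onto $[0,1]$, $a^\pm=\max(\pm a,0)$, and $|E|$ for the Lebesgue measure of a set $E$.

**Lemma 2.1** ([1, 13]) *For $0<\lambda<2/L$, the mapping $S=P_V(I-\lambda\nabla g)$ is nonexpansive, its fixed point set is $\Upsilon$, and*
$$\|Sw-y\|^2\le\|w-y\|^2-\tfrac{2-\lambda L}{2+\lambda L}\|Sw-w\|^2\qquad(w\in V,\ y\in\Upsilon).$$

Consequently, if (1.2) is run for two costs $g,\tilde g$ with the same $u_1$, $v$ and admissible parameters, then
$$\|u_n-\tilde u_n\|\le n\bar\lambda\sup_V\|\nabla g-\nabla\tilde g\|. \tag{2.1}$$

**Lemma 2.2** ([8]) *There is a map of $[0,1]$ onto $[0,1]^3$ that is Hölder continuous of order $1/3$.*

Put $N_j=w_j-\lambda_j\nabla g(w_j)-u_{j+1}$. For $y\in V$, the product $N_j(u_{j+1}-y)$ is pointwise nonnegative in each component.

**Lemma 2.3** *For every $y\in V$,*
$$2\lambda_j(g(u_{j+1})-g(y))+2\langle N_j,u_{j+1}-y\rangle\le\|w_j-y\|^2-\|u_{j+1}-y\|^2+(\lambda_jL-1)\|u_{j+1}-w_j\|^2.$$

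*Proof* Take the inner product of $w_j-u_{j+1}=\lambda_j\nabla g(w_j)+N_j$ with $2(u_{j+1}-y)$. By convexity and the descent lemma,
$$\langle\nabla g(w_j),u_{j+1}-y\rangle\ge g(u_{j+1})-g(y)-\tfrac L2\|u_{j+1}-w_j\|^2.\qquad\square$$

Now fix one component of the control. After a translation and a common rescaling of all components, its interval is $[0,1]$. Until the end of the proof of Theorem 3.2, pointwise formulas and integrals refer to this component. Let $\phi$ be the corresponding column of $M$. Then
$$u_{n+1}=P\big((1-\alpha_n)u_n+\alpha_nv+\langle a_n,\phi\rangle\big) \tag{2.2}$$
for a bounded sequence $a_n\in\mathbb R^d$.

For $k\le n$, put $\pi_{k,n}=\prod_{j=k}^{n-1}(1-\alpha_j)$. Let $F_{k,n}$ be the result of running (2.2) from index $k$ to index $n$, starting from $0$ and omitting $P$. It has the form $(1-\pi_{k,n})v+\langle s,\phi\rangle$ with $s\in\mathbb R^d$, and
$$F_{k,n}=\pi_{j,n}F_{k,j}+F_{j,n}\quad(k\le j\le n),\qquad u_n=\pi_{k,n}u_k+F_{k,n}-\sum_{j=k}^{n-1}\pi_{j+1,n}N_j. \tag{2.3}$$
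Set $G_{k,n}=F_{k,n}-(1-\pi_{k,n})z$.

We call $(k,n)$ a *window* if $\pi_{k,n}\ge1/2$. In a window, $\sum_{j=k}^{n-1}\alpha_j\le1$. By (C1), only finitely many windows start at each $k$, and every large $n$ ends a window with $\pi_{k,n}\le3/4$.

**Lemma 2.4** *For admissible parameters, the following hold.*

(i) *$\int_0^1\big(G_{k,n}^+(1-z)+G_{k,n}^-z\big)\to0$ as $k\to\infty$, uniformly over windows.*

(ii) *There is a constant $C$ such that $\int_0^1F_{k,n}^-\,y\le C$ for every window with $k<n$ and every $y\in V$ with $g(y)\le g_{k,n}:=\min_{k<j\le n}g(u_j)$.*

(iii) *If $\limsup u_n(t)>z(t)$, then for some $\varepsilon>0$ there are arbitrarily late windows with $G_{k,n}(t)\ge\varepsilon$.*

*Proof* For a window put $\Sigma(y)=\sum_{j=k}^{n-1}(\|w_j-y\|^2-\|u_{j+1}-y\|^2)$. Since
$$\|w_j-y\|^2-\|u_j-y\|^2\le C\alpha_j(\|u_j-y\|+\alpha_j),$$
we have $\Sigma(y)\le C$ on $V$. By Theorem 1.2, also $\Sigma(z)\to0$ uniformly as $k\to\infty$. Lemma 2.1 gives $\sum_j\|u_{j+1}-w_j\|^2\le C\Sigma(z)$. Hence, if $g(y)\le g_{k,n}$, summing Lemma 2.3 yields
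$$\int_0^1\sum_{j=k}^{n-1}\big(N_j^+(1-y)+N_j^-y\big)\le\tfrac12\Sigma(y)+C\Sigma(z).$$
By (2.3),
$$G_{k,n}^\pm\le|u_k-z|+|u_n-z|+\sum_jN_j^\pm,\qquad F_{k,n}^-\le1+\sum_jN_j^-.$$
This proves (ii), and the choice $y=z$ proves (i).

For (iii), put $e_n=u_n(t)-z(t)$. Then $e_{j+1}\le((1-\alpha_j)e_j+G_{j,j+1}(t))^+$, so by induction
$$e_n^+\le\pi_{k,n}e_k^++\max_{k\le j\le n}G_{j,n}(t).$$
If $G_{k,n}(t)<\varepsilon$ on all late windows, those with $\pi_{k,n}\le3/4$ give $\limsup e_n^+\le4\varepsilon$. $\square$

Replacing the chosen component $u$ by $1-u$ gives an iteration of the same form. Statements about upper limits therefore have counterparts for lower limits.

## 3 Main Results

**Theorem 3.1** *If $d\le2$ and the parameters are admissible, then $u_n(t)\to z(t)$ for almost every $t$.*

*Proof* Suppose that $E=\{t:\limsup u_n(t)>z(t)\}$ has positive measure. Note that $z<1$ on $E$. Choose a subspace $U\subset\mathbb R^d$ of least dimension with $|E\cap\phi^{-1}(U)|>0$, and replace $E$ by this intersection. Remove a null set so that every value of $(\phi,v-z)$ on $E$ lies in its essential range on $E$. A non-strict linear inequality in $(\phi,v-z)$ that holds almost everywhere on $E$ then holds everywhere on $E$.

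Fix $t\in E$ and take a sequence of windows from Lemma 2.4(iii). On $E$, their functions $G_{k,n}$ have the form $\theta_i(v-z)+\langle s_i,\phi\rangle$, with $\theta_i\in[0,1]$ and $s_i\in U$.

If $(s_i)$ had a bounded subsequence, a limit of these functions would be positive at $t$. By Lemma 2.4(i), it would also be nonpositive almost everywhere on $E$, which is impossible. Hence $|s_i|\to\infty$. A cluster point $s\in U$ of $s_i/|s_i|$ then satisfies $\langle s,\phi\rangle\le0$ on $E$ and $\langle s,\phi(t)\rangle\ge0$.

So every point of $\phi(E)$ lies on the boundary, relative to $U$, of the closed convex cone generated by $\phi(E)$. Since $\dim U\le2$, this boundary lies in at most two proper subspaces of $U$. This contradicts the choice of $U$. Lower limits follow by symmetry. $\square$

**Theorem 3.2** *Let $D,B,v$ be real analytic on a neighbourhood of $[0,1]$, and let the parameters be admissible. Then $z$ has a piecewise continuous representative, and $u_n(t)\to z(t)$ outside a set of Hausdorff dimension zero.*

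*Proof* All $F_{k,n}$ belong to a finite-dimensional space $\mathcal A$ of analytic functions.

Suppose first that they are bounded over all windows. Along suitable windows with $k\to\infty$, we have $F_{k,n}\to F$ and $1-\pi_{k,n}\to\theta\ge1/4$. Lemma 2.4(i) gives $z=P(F/\theta)$ almost everywhere, and we use this continuous representative. If $\limsup u_n(t)>z(t)$, then $z(t)<1$. Lemma 2.4 and compactness then give a continuous $G$ with $G(t)>0$ and $\int G^+(1-z)=0$, a contradiction. By symmetry, convergence holds everywhere.

Suppose now that they are unbounded. A limit $F^*\ne0$ of normalized $F_{k,n}$ satisfies $(F^*)^+(1-z)+(F^*)^-z=0$ almost everywhere. We may thus take $z=\mathbf 1_{\{F^*>0\}}$, and $F^*$ has finitely many zeros. By symmetry, it suffices to treat the interior of a compact interval $J$ on which $F^*<0$. There $z=0$ and $G_{k,n}=F_{k,n}$.

*Step 1: the exceptional set.* Give $\mathcal A$ the norm $\|F\|_J=\int_J|F|$, and put $\rho_{k,n}=\|F_{k,n}\|_J$. From now on, consider only windows starting after an index beyond which $\int_JF_{k,n}^+\le1$ always holds. Then $\rho_{k,n}-2\le-\int_JF_{k,n}\le\rho_{k,n}$. Integrating $F_{k,n}=\pi_{i,n}F_{k,i}+\pi_{j,n}F_{i,j}+F_{j,n}$ gives
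$$\rho_{i,j}\le2\rho_{k,n}+6\qquad(k\le i\le j\le n). \tag{3.1}$$

For each $\ell\ge1$ for which there are windows with $2^\ell\le\rho_{k,n}<2^{\ell+1}$, select one that maximizes $g_{k,n}$. The maximum exists because $g(z)\le g_{k,n}\le g(u_n)\to g(z)$. Denote its function $F_{k,n}$ by $H_\ell$, and set
$$A_\ell=\{t\in J:|H_\ell(t)|\le2^{7\ell/8}\}.$$

By analyticity and compactness, there are $r\ge1$ and $c>0$ such that $\max_{0\le i\le r}|F^{(i)}(t)|\ge2c$ whenever $\|F\|_J=1$ and $t\in J$. Thus $J$ splits into boundedly many intervals, on each of which some $|F^{(i)}|$ is at least $c$. By Rolle's theorem and the mean value theorem for finite differences, $\{|F|\le\delta\}$ is covered, for $\delta<c$, by boundedly many intervals of length $O(\delta^{1/r})$.

So $A_\ell$ is covered by boundedly many intervals of length $O(2^{-\ell/(8r)})$. Hence $\limsup A_\ell$ has Hausdorff dimension zero.

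Fix an interior point $t$ of $J$ with $\limsup u_n(t)>0$. We show that $t\in\limsup A_\ell$. Constants below may depend on $t$, but not on the window.

*Step 2: a positive value persists.* Take $\varepsilon<1$ from Lemma 2.4(iii), and put
$$\tau(\rho)=\varepsilon\big(1-\tfrac12(1+\rho)^{-1/12}\big).$$
Inside each window given by that lemma, choose a window $(k,n)$ that is minimal under inclusion subject to $F_{k,n}(t)\ge\tau(\rho_{k,n})$. Put $R=\rho_{k,n}$. By Lemma 2.4(i) and compactness, $R\to\infty$ along these windows.

Let $k'>k$ be least such that $\rho_{j,n}\le R/2$ for all $k'\le j\le n$. The functions $F_{j,j+1}$ are bounded, so $R/2-C\le\rho_{k',n}\le R/2$. Minimality and (2.3) give
$$F_{k,j}(t)\ge h:=\tau(R)-\tau(R/2)\ge cR^{-1/12}\qquad(k'\le j\le n).$$

Let $\underline u_j$ solve (2.2), with the same vectors $a_j$, from $\underline u_k=0$. Monotonicity gives $u_j\ge\underline u_j$. By minimality, $F_{k,j}(t)<1$ for $j<n$, so induction gives $\underline u_j(t)\ge\min(1,F_{k,j}(t))$. Hence $\underline u_j(t)\ge h$ for $k'\le j\le n$.

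*Step 3: it persists on an interval.* At each point, the continuous function $\underline u_j$ equals one of the analytic functions $F_{i,j}$ or $\pi_{i,j}+F_{i,j}$ with $k\le i\le j$. To see this, take the last index $i$ at which its value was $0$ or $1$. At such a point $t'$, the function $F=F_{i,j}$ satisfies $F(t')\ge-1$. Also $|F''|\le CR$ by (3.1).

For $t'$ in a fixed small neighbourhood of $t$, integrate Taylor's formula over an adjacent interval of length $R^{-1/3}$, on the side where the linear term is nonnegative. This gives
$$1\ge\int_JF^+\ge\tfrac12|F'(t')|R^{-2/3}-C.$$
So $\underline u_j$ is $CR^{2/3}$-Lipschitz near $t$. Therefore $u_j\ge h/2$, for all $k'\le j\le n$, on an interval $I\subset J$ centred at $t$ of length $chR^{-2/3}$.

*Step 4: locating $t$.* Define $\ell$ by $2^\ell\le\rho_{k',n}<2^{\ell+1}$. Choose $j\in(k',n]$ with $g(u_j)=g_{k',n}$. By the choice of $H_\ell$, Lemma 2.4(ii) applies to its window with $y=u_j$. Together with $\int_JH_\ell^+\le1$, it gives $\int_I|H_\ell|\le C/h$. Since $|H_\ell'|\le CR$,
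$$|H_\ell(t)|\le\frac{C}{h|I|}+CR|I|\le CR^{5/6}.$$
As $2^\ell$ is comparable to $R\to\infty$ and $5/6<7/8$, the point $t$ lies in infinitely many $A_\ell$. $\square$

We next show that the hypotheses of these theorems cannot be dropped.

**Theorem 3.3** *Let $\{\alpha_n\}$ satisfy (C1), and let $0<\inf\lambda_n\le\sup\lambda_n<\infty$. Take a scalar control with values in $[0,1]$, $D=0$, $x_0=0$, $v\equiv1$, and any $u_1\in V$. Assume either*

(a) *$d=8$; or*

(b) *$d=3$ and $n\alpha_n\to0$.*

*Then there are a continuous $B$ and a convex $C^\infty$ function $\Phi$ with Lipschitz gradient such that the parameters are admissible, $\Upsilon=\{0\}$, and*
$$\liminf_{n\to\infty}u_n(t)=0,\qquad\limsup_{n\to\infty}u_n(t)\ge\tfrac12 \tag{3.2}$$
*for almost every $t$. For each $\varepsilon>0$, one can instead take $B\in C^\infty$ and have (3.2) on a set of measure at least $1-\varepsilon$.*

The proof needs five lemmas. The first two steer the orbit through prescribed controls, and the other three construct those controls.

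Keep the control set, anchor and parameters of Theorem 3.3. Suppose $x(1)=\int_0^1\phi u$ with $|\phi|^2\le3$, and let $W$ be the span of the components of $\phi$. Fix a convex $C^\infty$ function $\chi\ge0$ that vanishes exactly on $(-\infty,0]$ and has $\chi''\le1$. Call $\Phi$ *elementary* if it is a finite sum
$$\Phi(x)=\sum_j\epsilon_j\chi(\langle y_j,x\rangle-c_j),\qquad\epsilon_j,c_j>0,\qquad3\bar\lambda\sum_j\epsilon_j|y_j|^2<1.$$
Then we may take $L=1/\bar\lambda$. The set $\Upsilon$ consists of the controls at which all terms vanish. It contains every $u\in V$ with $\int u\le\min_j c_j/(2|y_j|)$, a bound independent of $\phi$.

A *small extension* adds to $g$ finitely many terms $\epsilon\chi(\langle p,u\rangle-c)$. Here $p\in W$ and $c>0$ are fixed first, and the coefficients can be chosen below any prescribed positive bound.

**Lemma 3.4** *Let $\Phi$ be elementary. Let $p_1,\dots,p_S\in W$ and $z_s=P_V(1-p_s)\in\Upsilon$ satisfy*
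$$\langle p_s,z_s\rangle>0,\qquad\langle p_s,z_{s'}-z_s\rangle\le0\quad(s<s').$$
*For any $K$ and $\delta>0$, a small extension by terms $\epsilon_s\chi(\langle p_s,u-z_s\rangle)$ makes $u_n\to z_S$ and gives indices $n_s\ge K$ with $\|u_{n_s}-z_s\|<\delta$ for all $s$.*

*Proof* Add the terms one at a time. After the $s$-th addition, $z_s$ is a solution, and every solution $u$ satisfies
$$\langle1-z_s,u-z_s\rangle=\langle1-p_s-z_s,u-z_s\rangle+\langle p_s,u-z_s\rangle\le0.$$
So $u_n\to z_s$ by Theorem 1.2, and we can choose $n_s$. By (2.1), sufficiently small later coefficients preserve the estimate at $n_s$. $\square$

**Lemma 3.5** *Suppose $n\alpha_n\to0$. Let $\Phi$ be elementary and $z_0=P_\Upsilon1$. For $0\le s<S$, let $p_s\in W$ and suppose that*
$$z_{s+1}=P_V(z_s-p_s)\in\Upsilon,\qquad c_s:=\max_{s'\ge s}\langle p_s,z_{s'}\rangle>0.$$
*Put $\Delta_s=2\sum_{i<s}(c_i-\langle p_i,z_{i+1}\rangle)$. For any $K$ and $\delta>0$, a small extension gives indices $K\le n_0\le\dots\le n_S$ with $\|u_{n_s}-z_s\|^2<\Delta_s+\delta$.*

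*Proof* We prove the assertion for $z_0,\dots,z_s$ by induction on $s$, using the terms $\chi(\langle p_i,u\rangle-c_i)$ with $i<s$. For $s=0$ it is Theorem 1.2.

Let $\eta>0$ be small. Apply the induction hypothesis with tolerance $\eta$, and with $K$ so large that $n=n_s$ satisfies
$$\sum_{n\le j<n+\lceil n/\eta^2\rceil}\alpha_j<\eta.$$
This is possible because $n\alpha_n\to0$. Add the term $(\eta/n)\chi(\langle p_s,u\rangle-c_s)$. By (2.1), the iterates up to $n$ move by at most $C\eta$, with $C$ independent of $n$ and $\eta$.

The new cost vanishes at $z_s$. Lemma 2.3, with $\lambda_jL\le1$, gives
$$2\lambda_jg(u_{j+1})\le\|u_j-z_s\|^2-\|u_{j+1}-z_s\|^2+\alpha_j.$$
Summing over the above range, we find $n'>n$ with
$$\|u_{n'}-z_s\|^2\le\Delta_s+C\eta,\qquad\chi(\langle p_s,u_{n'}\rangle-c_s)\le C\eta.$$
Thus $\langle p_s,u_{n'}\rangle\le c_s+o(1)$ as $\eta\to0$. The projection inequality now gives
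$$\|u_{n'}-z_{s+1}\|^2\le\|u_{n'}-z_s\|^2+2\langle p_s,u_{n'}-z_{s+1}\rangle\le\Delta_{s+1}+o(1).$$
Take $n_{s+1}=n'$. $\square$

Define
$$\Theta(a)=\int_0^aP,\qquad\mathcal D(a,a')=\Theta(a)-\Theta(a')-(Pa')(a-a'),\qquad Q(a)=a-\tfrac12a^2.$$
The function $\Theta$ is convex, has a $1$-Lipschitz derivative, and equals $aPa-\frac12(Pa)^2$. Hence
$$\tfrac12(Pa-Pa')^2\le\mathcal D(a,a')\le\tfrac12(a-a')^2, \tag{3.3}$$
$$(1-a)(Pa'-Pa)=\mathcal D(a,a')+Q(Pa')-Q(Pa). \tag{3.4}$$
For a nonnegative function $\mathcal C(s,s')$ of two indices, let $\operatorname{Var}\mathcal C$ be the maximum of $\sum_i\mathcal C(s_i,s_{i+1})$ over chains $s_1<s_2<\cdots$.

In the next lemma, the mass is arbitrarily large while the dimension and the variation stay bounded.

**Lemma 3.6** *There is an absolute constant $C_*$ with the following property. For each integer $k\ge0$ and $\delta\in(0,1)$, there are points $Y_1,\dots,Y_S\in\mathbb R^3\times\mathbb R$ and a compactly supported measure $\nu$ of mass $k$ on the affine functions $e(Y',Y'')=a+\langle b,Y'\rangle-cY''$ such that:*

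(i) *every $e\in\operatorname{supp}\nu$ has $c\ge1/\delta$, $|b|\le10c$ and $\frac23<\max_se(Y_s)<1$;*

(ii) *$\int_{\{e(Y_s)>0\}}c\,d\nu\le\delta$ for every $s$, and $\operatorname{Var}|Y_s-Y_{s'}|^2\le\delta$;*

(iii) *$\operatorname{Var}\int\mathcal D(e(Y_s),e(Y_{s'}))\,d\nu\le C_*+\delta$.*

*Proof* For $k=0$, take one point and $\nu=0$. To pass from $k$ to $k+1$, we construct a slow sweep of mass one and insert a copy of the previous configuration at each of its steps.

*The sweep.* Let $r>0$ be small. Interpolate the curve of Lemma 2.2 linearly at $\lceil Cr^{-3}\rceil$ equally spaced parameters. For a suitable absolute $C$, the polygon passes within $r/5$ of every point of the cube. Sample it at the parameters $j/J$, $1\le j\le J$, with $J$ large. Move the samples by less than $1/J$ within the cube to make them distinct. The resulting points $\gamma_j$ form an $r/4$-net, and
$$|\gamma_i-\gamma_j|\le C\min(h^{1/3},h/r^2),\qquad h=|i-j|/J.$$
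In particular, $r|\gamma_i-\gamma_j|^2\le C\min(h,h^2/r^3)$.

Put $O_j=(\gamma_j,|\gamma_j|^2)$, so that $\operatorname{Var}|O_i-O_j|^2\le C/r$. Let $\nu_0$ be the image of Lebesgue measure on the cube under $x\mapsto e_x$, where
$$e_x(Y',Y'')=\tfrac45-r^{-2}\big(Y''-2\langle x,Y'\rangle+|x|^2\big).$$
Then $e_x(O_j)=\frac45-|x-\gamma_j|^2/r^2$, whose maximum over $j$ lies in $[\frac45-\frac1{16},\frac45]$.

Extend the following integral to all $x\in\mathbb R^3$. The two $\Theta$ terms then cancel, and radial symmetry gives
$$\mathcal C_0(i,j):=\int\mathcal D(e(O_i),e(O_j))\,d\nu_0\le\frac{|\gamma_i-\gamma_j|^2}{r^2}\int_{\mathbb R^3}Pe_x(O_j)\,dx\le C_1\min(h,h^2/r^3),$$
with $C_1$ absolute. Set $C_*=2C_1$ and take $J\ge C_1r^{-4}$. Treating $j-i=1$ and $j-i\ge2$ separately, we get
$$\mathcal C_0(i,j)\le\frac{C_*(j-i-1)+r}{J}\qquad(i<j). \tag{3.5}$$

*The copies.* Take a configuration $(\tilde Y_s,\tilde\nu)$ of mass $k$ with tolerance $\eta$. Translate it so that $\tilde Y_1=0$, which gives $|\tilde Y_s|\le\sqrt\eta$. Below, $o(1)$ refers to $\eta\to0$ with the sweep fixed, and $C'$ depends only on the sweep. Put
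$$\kappa=\tfrac1{20}\min_{i\ne j}|\gamma_i-\gamma_j|,\qquad T_j(Y',Y'')=O_j+(Y',\,2\langle\gamma_j,Y'\rangle+\kappa Y'').$$
The new points are $T_j\tilde Y_s$, in lexicographic order of $(j,s)$. Those with a given $j$ form *block $j$*. The new measure is $\nu=\nu_0+J^{-1}\sum_{j=1}^J\nu_j$, where $\nu_j$ is the image of $\tilde\nu$ under $\tilde e\mapsto\tilde e\circ T_j^{-1}$.

This function has coefficients $c=\tilde c/\kappa$ and $b=\tilde b+2c\gamma_j$, so $|b|\le10c$. For $i\ne j$,
$$T_j^{-1}T_i\tilde Y_s=\big(\gamma_i-\gamma_j,\ |\g_i-\gamma_j|^2/\kappa\big)+o(1),$$
where the second coordinate is $|\gamma_i-\gamma_j|^2/\kappa\ge20|\gamma_i-\gamma_j|$. Since $\tilde e(Y',Y'')\le1-\tilde c(Y''-10|Y'|)$ and $\tilde c\ge1/\eta$, the functions of copy $j$ are nonpositive outside block $j$ when $\eta$ is small. Their values at any two new points differ by at most $C'\tilde c$.

On block $j$, the function $e_x$ differs from $e_x(O_j)$ by $o(1)$. It can therefore be positive there only if $|x-\gamma_j|\le r$. For small $\eta$, it follows that (i) holds with $c\ge r^{-2}$, and that the two quantities in (ii) are at most $Cr$ and $C/r$, with $C$ absolute.

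*The variation.* Consider a chain that visits blocks $j_1<\dots<j_p$. An unvisited copy contributes nothing. A visited copy contributes at most $(C_*+\eta)/J$ within its block.

For $a\le0$ and $a'<1$,
$$\mathcal D(a,a')\le(a'-a)\mathbf 1_{\{a'>0\}},\qquad\mathcal D(a',a)\le\mathbf 1_{\{a'>0\}}.$$
So, by (ii) for $\tilde\nu$, entering and leaving the block add at most $C'\eta/J$ for that copy.

By (3.3) and (ii), the contribution of $\nu_0$ within blocks is at most $C'J\eta$. Each of the fewer than $J$ transitions contributes $\mathcal C_0(j_i,j_{i+1})+o(1)$. By (3.5), the total is at most
$$\frac{C_*}{J}\Big(p+\sum_{i<p}(j_{i+1}-j_i-1)\Big)+r+o(1)\le C_*+r+o(1).$$

Finally, multiply all points by $r^{3/4}$ and all coefficients $b,c$ by $r^{-3/4}$. The values of the affine functions at the points are unchanged. The quantities in (ii) become $O(r^{1/4})$ and $O(r^{1/2})$. Choosing first $r$ and then $\eta$ small completes the induction. $\square$

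**Lemma 3.7** *For each $\delta\in(0,1)$, there are a compactly supported probability measure $\mu$ on $\mathbb R^6$ and finitely many polynomials $E_s(\psi)=\langle y_s,\psi\rangle-\kappa|\psi|^2$, with $\kappa>0$, such that the functions $Z_s=PE_s$ satisfy:*

(i) *$\int Z_s\,d\mu<\delta$ and $\mu\{\max_sZ_s>\frac23\}>1-\delta$;*

(ii) *$\int(1-E_s)Z_s\,d\mu>0$, and $\int(1-E_s)(Z_{s'}-Z_s)\,d\mu<0$ for $s<s'$.*

*Proof* The inequalities are strict, so it suffices to obtain them with $\kappa=0$. Apply Lemma 3.6 with tolerance $1/2$ and large $k$. Put $\nu'=(1-\delta/2)\nu/k$ and
$$\mathcal C(s,s')=\int\mathcal D(e(Y_s),e(Y_{s'}))\,d\nu',\qquad R_s=\int Q(Pe(Y_s))\,d\nu'.$$
Since $\nu'\{e(Y_s)>0\}\le1/k$, we have $0\le R_s\le1/k$.

Let $\omega_s$ be $s/(kS)$ plus the variation of $\mathcal C$ on $\{1,\dots,s\}$. Then $\omega_s\le(C_*+2)/k$. For $s<s'$,
$$\mathcal C(s,s')<\omega_{s'}-\omega_s,\qquad|R_{s'}-R_s|^2\le\tfrac4k\,\mathcal C(s,s').$$
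The second estimate follows from (3.3) and the Cauchy–Schwarz inequality.

For large $k$, define $\theta_s\in[\frac14,\frac12]$ by
$$\tfrac\delta2\big(Q(\tfrac12)-Q(\theta_s)\big)=2\omega_s+R_s.$$
Since $Q'\ge1/2$ on this interval, for large $k$ we have
$$\tfrac\delta2\mathcal D(\theta_s,\theta_{s'})\le\frac{C}{\delta k}(\omega_{s'}-\omega_s)\le\omega_{s'}-\omega_s.$$

Identify $e$ with $(a,b,-c,0)\in\mathbb R^6$. Let $\mu$ be $\nu'$ plus an atom of mass $\delta/2$ at $(0,\dots,0,1)$, and put $y_s=(1,Y_s,\theta_s)$. Then $E_s$ takes the values $e(Y_s)<1$ and $\theta_s$. This gives (i) for large $k$, and the first part of (ii). By (3.4),
$$\int(1-E_s)(Z_{s'}-Z_s)\,d\mu=\mathcal C(s,s')+\tfrac\delta2\mathcal D(\theta_s,\theta_{s'})-2(\omega_{s'}-\omega_s)<0.\qquad\square$$

**Lemma 3.8** *For each $\delta\in(0,1)$, there are an integer $\Lambda$ and a compactly supported probability measure $\mu$ on $\mathbb R$ with the following properties. For any integer $N\ge1$, put $\beta=e^{1/N}$, $S=N\Lambda$ and*
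$$E_s(\psi)=1-(1-\beta^s\psi)^2,\qquad Z_s=PE_s\quad(0\le s\le S),\qquad\Pi_s=E_s-E_{s+1}\quad(s<S).$$

(i) *$\int Z_s\,d\mu<\delta$ and $\mu\{\max_{0\le i\le\Lambda}Z_{Ni}>\frac23\}>1-\delta$.*

(ii) *$\int(1-E_0)Z_0\,d\mu>0$, and $\int(1-E_0)(Z_s-Z_0)\,d\mu<0$ for $s\ge1$.*

(iii) *$Z_{s+1}=P(Z_s-\Pi_s)$ on $\mathbb R$. The numbers $c_s=\max_{s'\ge s}\int\Pi_sZ_{s'}\,d\mu$ are positive, and $\sum_{s<S}(c_s-\int\Pi_sZ_{s+1}\,d\mu)\le C\Lambda/N$ with $C$ absolute.*

*Proof* Put $x_\pm=\frac12\pm\frac{\sqrt3}6$. Let $\mu_0$ consist of the measure $d\psi/\psi$ on $[e^{-\Lambda},2]$, atoms of mass $1/(2x_\pm)$ at $e^{-\Lambda}x_\pm$, and an atom of mass $8$ at $3/2$. Its mass is $\Lambda+\log2+11$. Let $\mu$ be its normalization.

For any polynomial $p$ of degree at most two, $pZ_s/\psi$ is a polynomial of degree at most three on $(0,e^{-\Lambda}]$. The two-point Gauss rule is exact for it, so
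$$\int pZ_s\,d\mu_0=\int_0^\infty pZ_s\,\frac{d\psi}\psi+8(pZ_s)(\tfrac32). \tag{3.6}$$
For $p=1,\psi,\psi^2$, the integral on the right equals $2$, $\frac43\beta^{-s}$ and $\frac43\beta^{-2s}$, respectively.

In particular, $\int Z_s\,d\mu_0\le8$. Every $\psi\in[e^{-\Lambda},1]$ has $e^i\psi\in[\frac12,\frac32]$ for some $0\le i\le\Lambda$, and then $Z_{Ni}(\psi)\ge\frac34$. This proves (i) for large $\Lambda$.

The first part of (ii) is clear. Since $Z_s(\frac32)\le\frac34\beta^{-s}$, formula (3.6) gives, for $s\ge1$,
$$\int(1-E_0)(Z_s-Z_0)\,d\mu_0\le\tfrac43(1-\beta^{-s})^2-\tfrac32(1-\beta^{-s})<0.$$

For (iii), write $\zeta=\beta^s\psi$, so that $\Pi_s=(\beta-1)\zeta((\beta+1)\zeta-2)$. The recursion is immediate for $0\le\zeta\le2$. Elsewhere $\Pi_s>0$ and both sides vanish.

For $\Pi_sZ_{s'}$, the integral on the right of (3.6) equals
$$\tfrac43(\beta-1)(\beta+1-2b)/b^2,\qquad b=\beta^{s'-s}.$$
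This is positive for $s'=s$ and negative for $s'>s$. The contribution at $3/2$ is nonnegative and nonincreasing in $s'$. Hence $c_s=\int\Pi_sZ_s\,d\mu>0$. Each summand in (iii) is therefore at most $\sup_{0\le\zeta\le2}\Pi_s^2\le C/N^2$. $\square$

*Proof of Theorem 3.3* We take
$$B=\phi=(1,\xi,|\xi|^2),\qquad\xi:[0,1]\to\mathbb R^{d-2},\quad|\xi|\le1.$$
A *plateau* is a nondegenerate closed interval on which $\xi$ is constant.

**Claim.** *Let $\xi$ be smooth with $|\xi|<1$, let $I$ be a plateau, and let $\Phi$ be elementary. Fix $K$ and $\eta>0$. By an arbitrarily $C^\infty$-small change of $\xi$ inside $I$, followed by a small extension, we can arrange that for some $K'$,*
$$\Big|\Big\{t\in I:\max_{K\le n\le K'}u_n(t)>\tfrac12\Big\}\Big|>(1-\eta)|I|,\qquad\min_{K\le n\le K'}\|u_n\|<\eta. \tag{3.7}$$
*Moreover, $I$ then contains finitely many disjoint plateaus of total length greater than $(1-\eta)|I|$.*

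We may assume that the value $\xi_0$ of $\xi$ on $I$ is taken only on a null set outside $I$. Indeed, add to one component of $\xi$ a small multiple of a smooth bump that is supported in $I$ and equals $1$ exactly on a slightly shorter interval. For all but countably many multiples, the shorter interval has this property.

Take $\mu$ and $E_s$ from Lemma 3.7 in case (a), and from Lemma 3.8 in case (b). Choose $\delta$ small relative to $\eta$, and so small that $\int u<\delta$ implies $u\in\Upsilon$ for $u\in V$. In case (b), next choose $N$ large.

Approximate $\mu$ by a finitely supported probability measure. Realize this as the distribution of a step function on $I$, and smooth that function near its jumps and near the ends of $I$. This gives a smooth $\psi$, compactly supported in the interior of $I$, whose plateaus fill nearly all of $I$. Its distribution on $I$ is as weakly close to $|I|\mu$ as we wish.

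Replace $\xi$ by $\xi+\sigma\psi$, and put
$$\psi_\sigma=(\xi+\sigma\psi-\xi_0)/\sigma.$$
Then $\psi_\sigma=\psi$ on $I$, and $|\psi_\sigma|\to\infty$ almost everywhere off $I$ as $\sigma\to0$. Hence
$$\int_0^1h(\psi_\sigma)\to\int_Ih(\psi)$$
for every continuous compactly supported $h$.

All of the finitely many integrands in Lemmas 3.7 and 3.8 are of this kind. So, for a good enough $\psi$ and all small $\sigma$, their strict inequalities hold for the controls $z_s=Z_s(\psi_\sigma)$. In particular, $z_s\in\Upsilon$. Since the set in part (i) of those lemmas is open, the corresponding maximum of the $z_s$ exceeds $2/3$ on a subset of $I$ of measure greater than $(1-\delta)|I|$. Also $E_s(\psi_\sigma)\in W$ for the new $\phi$.

In case (a), apply Lemma 3.4 with $p_s=1-E_s(\psi_\sigma)$. The errors $\|u_{n_s}-z_s\|$ can be made arbitrarily small, so Chebyshev's inequality gives (3.7).

In case (b), first apply Lemma 3.4 to the single function $1-E_0(\psi_\sigma)$. The limit becomes $z_0$, and all $z_s$ remain solutions by Lemma 3.8(ii). Then apply Lemma 3.5 with $p_s=\Pi_s(\psi_\sigma)$. By Lemma 3.8(iii), we can obtain $\|u_{n_s}-z_s\|^2\le C\Lambda/N$ for all $s$. Only the $\Lambda+1$ indices $s=Ni$ are needed. The set where $|u_{n_s}-z_s|\ge1/6$ for one of them has measure $O(\Lambda^2/N)$. For large $N$ this gives (3.7), and the claim is proved.

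Now start with $\xi=0$, $\Phi=0$ and the plateau $[0,1]$. In round $K=1,2,\dots$, apply the claim successively to all current plateaus, with $\eta=2^{-K}\varepsilon$.

By (2.1), each instance of (3.7) is an open condition on the data. Choose each perturbation so small that all earlier instances remain valid in the limit, that $\xi$ converges in $C^\infty$, and that $\Phi$ converges in $C^\infty$ on compact sets. The limiting $\Phi$ is convex with bounded Hessian, and $L=1/\bar\lambda$ is still a Lipschitz constant of $\nabla g$.

For the limiting problem, the decreasing sets $\{\sup_{n\ge K}u_n>1/2\}$ all have measure greater than $1-\varepsilon$. A subsequence of $u_n$ tends to $0$ in $H$, so $\liminf u_n=0$ almost everywhere. Theorem 1.2 gives $P_\Upsilon1=0$. Thus $\int u\le0$ for all $u\in\Upsilon$, and $\Upsilon=\{0\}$. This proves the $C^\infty$ assertion.

For the first assertion, begin round $K$ by replacing $\xi$ with a smooth function having finitely many disjoint plateaus of total length greater than $1-2^{-K}$. The replacement can be arbitrarily close in the uniform norm, so earlier instances of (3.7) are preserved. Now $\xi$ converges uniformly, and (3.2) holds almost everywhere. $\square$

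**Corollary 3.9** *The sequence (1.2) converges almost everywhere for every problem (1.1) of state dimension $d$, all $u_1,v\in V$ and all admissible parameters if and only if $d\le2$.*

*Proof* Use Theorem 3.1, and Theorem 3.3(b) with $\alpha_n=1/((n+2)\log(n+2))$. For $d>3$, add inactive state coordinates. $\square$

**Remark 3.10** We record the limits of these results.

(i) The problem in Theorem 3.3 depends on $u_1$ and on the parameter sequences. Its terminal cost is not quadratic.

(ii) It has $\nabla g(z)=0$. Some such degeneracy is necessary. If a component of $\nabla g(z)(t)$ is nonzero, (2.2) shows that the corresponding component of $u_n(t)$ is eventually constant.

(iii) Case (a) includes the choice $\alpha_n=1/(3n+1)$ of [11, Section 5]. For this particular sequence, the least dimension allowing divergence on a set of positive measure lies between $3$ and $8$. We do not determine it.

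## 4 Applications

### 4.1 Time-invariant systems

If $D$, $B$ and the anchor are constant, Theorem 3.2 applies in every dimension. The conclusion of [11, Section 4.2] then improves, for (1.2), to pointwise convergence outside a set of Hausdorff dimension zero. No controllability, uniqueness or growth assumption is needed. When the box contains $0$, this includes the contraction $f(u)=u/3$ used in the experiments of [11].

### 4.2 Tikhonov regularization

For $\alpha>0$, let $u^\alpha$ minimize $g(u)+\frac\alpha2\|u-1\|^2$ over scalar controls with values in $[0,1]$. Translating the control gives the usual penalty $\frac\alpha2\|u\|^2$.

**Theorem 4.1** *For every positive sequence $\alpha_n\to0$, there is a problem (1.1) with $d=8$, continuous $B$, a convex $C^\infty$ terminal cost and $\Upsilon=\{0\}$, for which $u^{\alpha_n}(t)$ diverges for almost every $t$.*

*Proof* The proof of Theorem 3.3(a) uses only two properties of the sequence. It converges in $H$ to $P_\Upsilon1$, and each term depends continuously on the gradient, as in (2.1).

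For $u^{\alpha_n}$, the first property is the classical convergence theorem for Tikhonov regularization [1]. The second follows by adding the variational inequalities for two costs, which gives
$$\|u^\alpha-\tilde u^\alpha\|\le\alpha^{-1}\sup_V\|\nabla g-\nabla\tilde g\|.$$
The same construction therefore applies. $\square$

## 5 An example

The exceptional set in Theorem 3.2 need not be countable or meagre, even for a time-invariant system.

**Example 5.1** Consider the triple integrator $\dddot x=u$, starting from rest, with $0\le u\le1$. Take $v=u_1=1$ and any parameter sequences as in Theorem 3.3(a). Here $\phi(t)=((1-t)^2/2,\,1-t,\,1)$, so $W$ consists of the polynomials of degree at most two.

Let $(t_s)$ be dense in $(0,1)$. Given the current elementary cost, put
$$p_s(t)=(t-t_s)^2/h_s^2,\qquad z_s=(1-p_s)^+,$$
with $0<h_s<\min(1/s,t_s,1-t_s)$ so small that $z_s\in\Upsilon$. Lemma 3.4 gives a small extension and an index $n_s\ge s$ with $\|u_{n_s}-z_s\|^2<h_s/16$. As before, small enough coefficients preserve all these inequalities for a limiting convex $C^\infty$ cost.

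Then $u_n\to0$ in $H$, while $u_{n_s}>1/2$ somewhere within $h_s$ of $t_s$. The iterates are continuous, so for every $K$ both sets
$$\bigcup_{n\ge K}\{u_n>\tfrac12\},\qquad\bigcup_{n\ge K}\{u_n<\tfrac14\}$$
are open and dense. By Baire's theorem, $u_n(t)$ diverges on a residual subset of $[0,1]$. By Theorem 3.2, the divergence set has Hausdorff dimension zero.

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
3. Cai, G., Shehu, Y.: An iterative algorithm for fixed point problem and convex minimization problem with applications. Fixed Point Theory Appl. **2015**, 7 (2015)
4. von Daniels, N.: Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797
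5. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
6. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
7. Menchoff, D.: Sur les séries de fonctions orthogonales. Fund. Math. **4**, 82–105 (1923)
8. Milne, S.C.: Peano curves and smoothness of functions. Adv. Math. **35**, 129–157 (1980)
9. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
10. Natemeyer, C., Wachsmuth, D.: A proximal gradient method for control problems with nonsmooth and nonconvex control cost. arXiv:2007.11426
11. Okeke, C.C., Izuchukwu, C., Mewomo, O.T.: Strong convergence results for convex minimization and monotone variational inclusion problems in Hilbert space. Rend. Circ. Mat. Palermo (2) **69**, 675–693 (2020)
12. Preininger, J., Vuong, P.T.: On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions. Comput. Optim. Appl. **70**, 221–238 (2018)
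13. Xu, H.K.: Averaged mappings and the gradient-projection algorithm. J. Optim. Theory Appl. **150**, 360–378 (2011)
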